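# A Short Proof of the Plan-Execution Bound for Minimax Real-Time Heuristic Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Real-time heuristic search methods alternate between planning near the current state and acting. Min-Max Learning Real-Time A\* (Min-Max LRTA\*) does so in nondeterministic domains. Koenig showed that, in finite safely explorable domains and with admissible initial values $u^0$, it reaches a goal after at most $u^0(s_{start})+\sum_{x}[gd(x)-u^0(x)]$ action executions, where $gd$ is the minimax goal distance. Most of his proof is spent on determining the exact values that each local search computes and on deducing that they are admissible. In this article, we give a self-contained proof of the same bound that never determines these values. The analysis of the local search reduces to one loop invariant, maintained by one chain of inequalities. The proof covers all local search spaces, all tie-breaking rules and all behaviors of nature.

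## 1 Introduction

An agent that acts before it has a complete plan risks moving in cycles. Korf's LRTA\* [11] prevents this by storing an estimate of the goal distance for each state and raising the estimates as it moves. Min-Max LRTA\* [9, 10] carries this idea over to domains in which an opponent, called nature, picks the outcome of each action. Before acting, it updates the estimates on a whole set of states with a search that resembles Dijkstra's algorithm.

The main result about this method is the bound on its plan-execution time in [9, Theorem 4]. Its proof has two parts. The first shows that the local search behaves well, in particular that it never raises an estimate above the true minimax goal distance. The second counts the action executions with a potential function. The second part is short. The first occupies the entire appendix of [9], which introduces a system of equations for each local search space, proves that the search solves it, and then proves that the solution is admissible.

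The contribution of this article is to remove that system of equations from the proof. At each step, the search fixes the value of the unfinished state with the smallest tentative value. We compare this state with the unfinished state that is truly closest to a goal, and admissibility follows at once. The potential function is Koenig's, and the comparison adapts a standard step from correctness proofs for Dijkstra's algorithm. Section 5 gives the details of these debts.

We first describe the method in Section 2 and then give the complete proof in Section 3. Section 4 and the appendix recover the other theorems of [9] by the same argument. The proof of the bound does not depend on them.

## 2 Nondeterministic Domains: Notation and Search Method

In this section, we restate the setting and the method of [9].

A domain has a finite set $S$ of states, a start state $s_{start}$ and a set $G\subseteq S$ of goal states. Each state $x$ has a finite nonempty set $A(x)$ of actions. Executing $a\in A(x)$ leads to a state that nature picks from the nonempty set $succ(x,a)\subseteq S$. For a function $u:S\to[0,\infty]$, we write

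$$Bu(x)=1+\min_{a\in A(x)}\ \max_{z\in succ(x,a)}u(z).$$

Lowering values of $u$ cannot raise $Bu(x)$. The *minimax goal distance* $gd(x)$ is the smallest number of action executions within which the agent can force arrival at a goal state from $x$. It satisfies $gd(x)=0$ for $x\in G$ and $gd(x)=B\,gd(x)$ for $x\notin G$.

Min-Max LRTA\* (Figure 1) keeps a *u-value* $u(x)$ for every state, initially $u^0(x)$. It updates the u-values on a *local search space* $L$ with the minimax search of Figure 2. Lines are numbered as in [9]. Ties are broken arbitrarily, and $L$ can be chosen differently each time.

> 1. Set $s:=s_{start}$.
> 2. Stop if $s\in G$.
> 3. Choose any set $L$ with $s\in L\subseteq S\setminus G$.
> 4. Run the minimax search on $L$.
> 5. Choose an action $a\in A(s)$ that attains the minimum in $Bu(s)$.
> 6. Execute $a$.
> 7. Let $s$ be the state that nature picked.
> 8. Optionally, if $s\in L$, continue at Line 5.
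> 9. Continue at Line 2.

*Figure 1: Min-Max LRTA\**

During a minimax search, $u'$ denotes the u-values from before the search. We call a state $x$ *waiting* if $x\in L$ and $u(x)=\infty$. Its *key*, computed from the current u-values, is

$$key(x)=\max(u'(x),\,Bu(x)).$$

> 1. Save the u-values as $u'$, and set $u(x):=\infty$ for every $x\in L$.
> 2. Return if no state is waiting.
> 3. Select a waiting state $y$ with the smallest key.
> 4. Return if $key(y)=\infty$.
> 5. Set $u(y):=key(y)$.
> 6. Continue at Line 2.

*Figure 2: The Minimax Search*

## 3 Analysis of the Plan-Execution Time

In this section, we prove the bound from the definitions above. No outside result is used.

### 3.1 Assumptions

Our two assumptions are those of [9].

**Definition 1** *A domain is* safely explorable *if $gd(x)<\infty$ for all $x\in S$.*

**Definition 2** *U-values are* admissible *if $0\le u(x)\le gd(x)$ for all $x\in S$.*

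As in [9], Definition 1 is applied after deleting the states that the agent cannot reach from the start state without passing through a goal state. The appendix shows that the bound also holds if the method runs on the domain with these states left in.

### 3.2 Properties of the Minimax Search

The difficulty is that a key can exceed the minimax goal distance, because the search temporarily sets u-values to infinity. However, this cannot happen to a waiting state that is closest to a goal, since none of the outcomes of its best action is waiting. It therefore cannot happen to the state with the smallest key either.

**Theorem 1** *In a safely explorable domain, a minimax search that starts with admissible u-values $u'$ terminates with*

*(a) $u'(x)\le u(x)\le gd(x)$ for all $x\in S$, and*

*(b) $u(x)\ge Bu(x)$ for all $x\in L$.*

**Proof:** We maintain the invariant that (a) holds for every state that is not waiting. This is true after Line 1.

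Let $y$ be the state selected on Line 3, and let $x$ be a waiting state with the smallest $gd(x)$. Since $x\notin G$, it has an action whose outcomes $z$ all satisfy $gd(z)\le gd(x)-1$. By the choice of $x$, none of them is waiting, so they all satisfy $u(z)\le gd(x)-1$. Hence $Bu(x)\le gd(x)$. Since also $u'(x)\le gd(x)$, we obtain

$$u'(y)\ \le\ key(y)\ \le\ key(x)\ \le\ gd(x)\ \le\ gd(y)\ <\ \infty. \tag{1}$$

Thus Line 4 does not return, and Line 5 ends the wait of $y$ while preserving the invariant. After $|L|$ rounds no state is waiting, which proves termination and (a).

For (b), each $y\in L$ is assigned a value that is at least $Bu(y)$ at that moment, and it keeps this value. After Line 1 the u-values only fall, so $Bu(y)$ cannot rise. ∎

### 3.3 Upper Bound on the Plan-Execution Time

We now evaluate the claimed bound at the current state and the current u-values, and watch it decrease.

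**Theorem 2 (Koenig [9, Theorem 4])** *In a safely explorable domain, Min-Max LRTA\* with admissible initial u-values $u^0$ reaches a goal state after at most*

$$u^0(s_{start})+\sum_{x\in S}\,[gd(x)-u^0(x)]$$

*action executions, whatever nature does, and with or without Line 8.*

**Proof:** Between minimax searches, let $s$ be the current state and define

$$\Phi=u(s)+\sum_{x\in S}\,[gd(x)-u(x)].$$

Initially, $\Phi$ equals the claimed bound. By Theorem 1(a), the u-values are admissible after every search, so $\Phi\ge0$ throughout.

A search does not increase $\Phi$. The term $u(s)$ cancels against its occurrence in the sum, and no other u-value ends up lower than before.

An action execution decreases $\Phi$ by at least one. It starts from a state $s$ in the most recent local search space and uses an action that attains the minimum in $Bu(s)$. Every outcome $z$ thus satisfies $u(z)\le Bu(s)-1\le u(s)-1$ by Theorem 1(b), and the sum is unchanged.

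The number of action executions is therefore at most the initial value of $\Phi$. Every search terminates and is followed by an action execution, so the method stops, which it does only in a goal state. ∎

## 4 Extensions of the Analysis

In this section, we note two consequences of the proof.

### 4.1 Improvement of Plan-Execution Time

The potential also accounts for a series of planning tasks.

**Theorem 3** *Suppose that Min-Max LRTA\* starts with admissible u-values $u^0$ and keeps its u-values across tasks in one safely explorable domain with fixed goal states. If task $i$ starts in $s_i$ and takes $T_i$ action executions, then*

$$\sum_i\max(0,\ T_i-gd(s_i))\ \le\ \sum_{x\in S}[gd(x)-u^0(x)].$$

**Proof:** Let $D_i\ge 0$ be the value of $\sum_x[gd(x)-u(x)]$ after $i$ tasks. During task $i$, the potential $\Phi$ falls from at most $gd(s_i)+D_{i-1}$ to $D_i$. Hence $T_i-gd(s_i)\le D_{i-1}-D_i$. The right-hand sides are nonnegative by Theorem 1(a), and their sum is at most $D_0$. ∎

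In particular, a task during which no u-value changes has $T_i\le gd(s_i)$. Since both sides are integers, at most $\sum_x gd(x)$ tasks have $T_i>gd(s_i)$. These statements give Theorems 5 and 6 of [9], the latter with an explicit constant.

### 4.2 Action Costs

If actions have positive costs $c(x,a)$, set $Bu(x)=\min_a[c(x,a)+\max_{z\in succ(x,a)}u(z)]$ and let $gd$ measure cost. In the proofs of Theorems 1 and 2, replace each decrease by one with a decrease by the cost of the action concerned. The expression in Theorem 2 then bounds the total execution cost. The method still stops because the finitely many costs have a positive minimum.

## 5 Alternative Approaches to the Analysis

In this section, we compare the proof with earlier ones and identify what it borrows.

**The original proof.** Koenig [9] defines a function $u_{opt}$ by the equations $u_{opt}=\max(u',Bu_{opt})$ on $L$ and $u_{opt}=u'$ elsewhere. He then uses:

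1. an induction over the assignments, with an extremal argument inside it, to show that every finite assigned value agrees with $u_{opt}$;
2. a second extremal argument for the states that remain at infinity;
3. another induction, over the states sorted by $gd$, to show that the result is admissible;
4. an induction over time for the potential;
5. a separate argument that reduces the method with Line 8 to the method without it.

Theorem 1 replaces the definition of $u_{opt}$ and the first three steps. The fifth step disappears because Theorem 1(b) holds on all of $L$. The fourth step remains: our $\Phi$ is a constant minus Koenig's potential $\sum_{x\ne s}u(x)$, and we claim no novelty for this count. Arguments of this kind go back to Ishida and Korf [7] and Koenig and Simmons [10]. Related telescoping arguments appear in [2] and, for repeated tasks in Markov decision processes, in [4].

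**Dijkstra-like methods.** Looking at an unfinished state of smallest true value is a standard device in correctness proofs for Dijkstra's algorithm and its relatives, which include Knuth's generalization [8] and the minimax version studied by Bertsekas [1]. Koenig uses the device too, with $u_{opt}$ as the true value. Our observation is that it can be applied directly to $gd$. The search does not in general compute $gd$, but the inequality (1) survives, and the bound needs no equality.

**Special cases and frameworks.** If only the current state is updated, as in the look-ahead-one method of [10], admissibility follows directly from the monotonicity of $B$. That argument does not cover Figure 2, whose intermediate u-values are inadmissible.

For deterministic domains, Hernández and Baier [5] determine the exact result of a local update by a reduction to Dijkstra's algorithm. Hernández and Meseguer [6] also update a local space state by state and, as we recall their argument, verify admissibility one assignment at a time. We therefore claim no priority for that idea in the deterministic case. Bulitko and Bulitko [3] take properties like (a) and (b) as axioms, which must then be verified for each method.

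We know of no earlier proof of Theorem 2 for arbitrary local search spaces in nondeterministic domains that avoids determining the exact output of the search.

## 6 Conclusions

In safely explorable domains with admissible initial u-values, the plan-execution bound of Min-Max LRTA\* rests on two properties of its minimax search. The new u-values lie between the old ones and the minimax goal distances, and they fall by at least one along every action that the agent can choose in the local search space. The second property is immediate from the update rule. The first follows from comparing the selected state with a waiting state that is closest to a goal.

## A Appendix: Arbitrary Domains

In this appendix, we allow infinite minimax goal distances and infinite u-values. The comparison (1) then also yields the exact description of the search in [9, Theorem 1].

**Theorem 4** *In any domain and for any $u':S\to[0,\infty]$, the minimax search terminates with the pointwise least function $u$ that satisfies (i) $u\ge u'$ on $S$ and (ii) $u\ge Bu$ on $L$. This function satisfies $u=\max(u',Bu)$ on $L$ and $u=u'$ elsewhere.*

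**Proof:** Each round returns or ends the wait of one state, so the search terminates. Property (i) holds because $key(y)\ge u'(y)$. Property (ii) holds for assigned states as in Theorem 1(b), and trivially for states left at infinity.

Let $w$ be any function that satisfies (i) and (ii). We maintain $u\le w$ on the states that are not waiting. Let $x$ be a waiting state with the smallest $w(x)$.

- If $w(x)<\infty$, the derivation of (1) with $w$ in place of $gd$ gives $key(y)\le w(x)\le w(y)$. Thus Line 4 does not return, and the invariant is preserved.
- If $w(x)=\infty$, then $u\le w$ already holds everywhere, and later assignments only lower $u$.

Hence the search ends with $u\le w$.

Finally, let $v=\max(u',Bu)$ on $L$ and $v=u'$ elsewhere. Then $v\le u$, so $Bv\le Bu\le v$ on $L$. Thus $v$ satisfies (i) and (ii), and minimality gives $v=u$. ∎

If $u'$ is admissible, we can take $w=gd$. Properties (a) and (b) of Theorem 1 therefore hold in every domain, which includes [9, Theorem 2].

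Now let $V$ be any set of states with finite minimax goal distances that contains $s_{start}$, and restrict the sum in $\Phi$ to $V$. The proof of Theorem 2 applies as long as the current state lies in $V$. With admissible initial u-values, the agent thus reaches a goal state or leaves $V$ after at most

$$u^0(s_{start})+\sum_{x\in V}[gd(x)-u^0(x)]$$

action executions. If $V$ consists of the states that survive the deletion in Section 3.1, the agent never leaves $V$. The bound of Theorem 2 then holds even if the local search spaces contain deleted states.

## References

[1] D. Bertsekas. Robust shortest path planning and semicontractive dynamic programming. arXiv:1608.01670, 2016.

[2] V. Bulitko and G. Lee. Learning in real-time search: A unifying framework. *Journal of Artificial Intelligence Research*, 25:119–157, 2006.

[3] V. K. Bulitko and V. Bulitko. On backtracking in real-time heuristic search. arXiv:0912.3228, 2009.

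[4] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. In *Advances in Neural Information Processing Systems*, 2020. arXiv:1909.04236.

[5] C. Hernández and J. Baier. Avoiding and escaping depressions in real-time heuristic search. *Journal of Artificial Intelligence Research*, 43:523–570, 2012.

[6] C. Hernández and P. Meseguer. Improving LRTA\*(k). In *Proceedings of the International Joint Conference on Artificial Intelligence*, pages 2312–2317, 2007.

[7] T. Ishida and R. Korf. Moving target search. In *Proceedings of the International Joint Conference on Artificial Intelligence*, pages 204–210, 1991.

[8] D. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[9] S. Koenig. Minimax real-time heuristic search. Technical Report GIT-COGSCI-2001/02, Georgia Institute of Technology, 2001.

[10] S. Koenig and R. G. Simmons. Real-time search in non-deterministic domains. In *Proceedings of the International Joint Conference on Artificial Intelligence*, pages 1660–1667, 1995.

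[11] R. Korf. Real-time heuristic search. *Artificial Intelligence*, 42(2–3):189–211, 1990.
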